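# THE LOWEST NOISE FLOOR OF A DELAY EMBEDDING: OPTIMAL DELAYS FOR COUNTING OSCILLATORY MODES

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## Abstract

Multichannel singular spectrum analysis counts oscillatory modes against a noise floor, using a matrix built from consecutive delays. Any other set of delays keeps the low rank of the signal. We ask which set gives the lowest floor.

Take $m$ independent channels of standard white Gaussian noise of length $N$, and $L$ delays. Assume $m=N^{o(1)}$, $N^\delta\le L=o(N)$ for a fixed $\delta>0$, and $\beta=mL/N\le1$. We prove that the least expected floor over all delay sets is
$$(1+\theta)(1+\beta/\theta),\qquad \theta=\max\{\sqrt\beta,\ \beta(t-1)\},$$
to first order in its excess over the noise variance. Here $t>1$ solves $m(t-1-\log t)=\log N$. Delays drawn at random from a long span attain the minimum.

The minimum has a sharp transition away from the Marchenko–Pastur edge, which for fixed $m$ occurs at $L=mN/\log^2N$. For fixed $m$ and $L=o(N/\log N)$, the excess of the usual window is larger than the minimum by an unbounded factor. With random delays, $\theta$ is also the sharp threshold on the signal eigenvalue for counting a fixed number of resolved undamped modes.

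**Keywords** Multichannel singular spectrum analysis · Delay embedding · Noise floor · Optimal design · Marchenko–Pastur edge · Additive energy

## 1 Introduction

The number of oscillatory modes in a recording can be read from the spectrum of its trajectory matrix. Bernadotte and Menshikov [1] show that the count depends on two quantities: the weakest eigenvalue of the signal, and the largest eigenvalue of the embedded noise, called the floor. They calibrate the floor by the Marchenko–Pastur edge. Since the matrix repeats each noise sample, they use that edge as an empirical rule, with a simulated correction that grows with the window.

The pattern of repetitions can be chosen. The rank bound for the signal holds for any $L$ delays, and the eigenvalue of a resolved undamped mode does not depend on which delays are used. The floor does depend on them. This leads to a design problem: *for a given record and a given number of delays, how low can the floor be made?*

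We solve it asymptotically for white Gaussian noise, in the regime stated in the abstract.

1. The least expected floor has an explicit form, and random delays attain it (Theorem 1). The only obstacles are the Marchenko–Pastur edge and the highest peak of the noise periodogram.
2. For fixed $m$ the edge can be attained up to $L=mN/\log^2N$. At fixed $\beta$ it can be attained with an explicit multiple of $\log N$ channels. Both constants are sharp (Corollary 1).
3. Additive structure in the delays raises the floor (Proposition 1). Consecutive delays are therefore far from optimal when $m$ is fixed and $L=o(N/\log N)$ (Corollary 2).
4. With random delays, an explicit threshold counts a fixed number of resolved undamped modes down to a sharp critical strength, however strong the other modes are (Theorem 2).

### 1.1 Relation to earlier work

For consecutive delays, complex Gaussian noise and fixed $\beta$, Loubaton [2] proved that the floor converges to the Marchenko–Pastur edge when $L=O(N^\alpha)$, $\alpha<2/3$. The inequalities of Bandeira, Boedihardjo and van Handel [3, Corollary 2.2 and Lemma 2.5] bound the floor by that edge, at fixed $\beta$ and for any delays of span $o(N)$, once $m/\log^3N\to\infty$. For one channel and consecutive delays the norm carries a logarithmic factor. Meckes [4] found its order, Sen and Virág [5] the constant for symmetric Toeplitz matrices, and Onatski [6] the constant for rectangular ones. These works do not optimize the delays. Theorem 1 does, and it covers the range from one channel to $\log^3N$ channels, in which the transition occurs.

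Non-uniform delays are familiar in attractor reconstruction [7]. Huang, Li and Liu [8] use Hankel matrices on general and random index sets to count sources under bounded noise. Neither the embedding nor the idea of random indices is therefore new. To our knowledge, the minimum of the floor and its transition have not been determined before.

Several ideas in the proofs are borrowed. The map $\theta\mapsto(1+\theta)(1+\beta/\theta)$ and the treatment of finite-rank perturbations come from spiked models [9, 10]. Localization to short frequency intervals is in the spirit of [5]. Section 5 turns an eigenvalue bound into a spectral radius bound for a product of centred matrices, which is the non-backtracking method [11, 12]. For random submatrices, Kunisky [13] reduced edge estimates to traces of such products in the Kesten–McKay case. We prove the version that we need.

## 2 Embedding with an arbitrary set of delays

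### 2.1 Designs

Let $X=\{x_j(t)\}\in\mathbb R^{m\times N}$. A *design* is a set $\Lambda$ of $L$ non-negative integers together with a number of columns $K\ge1$, where $\max\Lambda+K\le N$. It is chosen without looking at the data. Its trajectory matrix and scatter matrix are
$$\mathcal H(X)_{(j,a),k}=x_j(a+k),\qquad W(X)=\mathcal H(X)\mathcal H(X)^\top/K,$$
with $1\le j\le m$, $a\in\Lambda$ and $1\le k\le K$. The usual window is $\Lambda=\{0,\dots,L-1\}$.

If $x(t)=\sum_{i=1}^n c_iz_i^t$ with $c_i\in\mathbb C^m$, then
$$\mathcal H(X)=\sum_{i=1}^n\big(c_i\otimes(z_i^a)_{a\in\Lambda}\big)\,(z_i,\dots,z_i^K).\tag{1}$$
Thus $\mu$ oscillatory modes give rank at most $2\mu$ in every design.

Write $\ell_1\ge\ell_2\ge\cdots$ for eigenvalues. The noise $E=\{e_j(t)\}$ has independent standard Gaussian entries, and the *floor* is $\rho=\ell_1(W(E))$.

### 2.2 The regime and the random design

All limits are taken with
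$$N\to\infty,\qquad m=N^{o(1)},\qquad N^\delta\le L=o(N),\qquad \beta=mL/N\le1,\tag{2}$$
where $\delta>0$ is fixed. Bounded $m$ is allowed, and it forces $\beta\to0$. An event has *overwhelming probability* if its complement has probability $O(N^{-C})$ for every $C$.

Choose a span $D$ such that
$$L/D\to0,\qquad D/N\to0,\qquad N/D=o(\log N).\tag{3}$$
One choice is $N/D\sim\min\{\sqrt{N/L},\sqrt{\log N}\}$. The *random design* takes for $\Lambda$ a uniform $L$-element subset of $\{0,\dots,D-1\}$, with $K=N-D+1$.

### 2.3 The circular embedding

Reading time modulo $N$ and taking $N$ columns gives a noise scatter matrix $W^\circ$. It is the average of $W(E)$ over the $N$ cyclic shifts of the record. These shifts have the same law and $\ell_1$ is convex, so every design satisfies
$$\mathbb E\rho\ge\mathbb E\,\ell_1(W^\circ).\tag{4}$$

Write $e(t)=N^{-1/2}\sum_{\nu\in\mathbb Z_N}\xi_\nu e^{2\pi i\nu t/N}$ and $\Omega=\{\nu:0<\nu<N/2\}$. The $\xi_\nu$, $\nu\in\Omega$, are independent standard complex Gaussian vectors in $\mathbb C^m$, and $\xi_{-\nu}=\bar\xi_\nu$. With $\chi_\nu(a)=L^{-1/2}e^{2\pi i\nu a/N}$,
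$$W^\circ=\frac LN\sum_{\nu\in\mathbb Z_N}\xi_\nu\xi_\nu^*\otimes\chi_\nu\chi_\nu^*.\tag{5}$$

## 3 The lowest noise floor

Let $J(t)=t-1-\log t$, and let $t_*>1$ solve $mJ(t_*)=\log N$. This is the typical height of the largest ordinate $\|\xi_\nu\|^2/m$ of the averaged periodogram. Note that $t_*\le2+2\log N$. Put
$$\theta_*=\max\{\sqrt\beta,\ \beta(t_*-1)\},\qquad \Theta(\theta)=\theta+\beta+\beta/\theta,\qquad \Theta_*=\Theta(\theta_*).$$
Then $1+\Theta(\theta)=(1+\theta)(1+\beta/\theta)$. At $\theta=\sqrt\beta$ this is the Marchenko–Pastur edge $(1+\sqrt\beta)^2$. For $\theta\ge\sqrt\beta$ we have $\theta\le\Theta(\theta)\le3\theta$.

**Theorem 1 (Optimal delays)** *In the regime (2),*
$$\min_{(\Lambda,K)}\mathbb E\rho=1+(1+o(1))\,\Theta_*.$$
*The random design satisfies $\mathbb E|\rho-1-\Theta_*|=o(\Theta_*)$, the expectation being over the delays and the noise.*

*Proof.* Proposition 2 gives $\mathbb E\rho\ge1+(1-o(1))\Theta_*$ uniformly over designs. Proposition 3 gives $\mathbb E(\rho-1-\Theta_*)_+=o(\Theta_*)$ for the random design. Some realization of that design is at least as good as the average, which proves the first assertion. The second follows from $|x|=2x_+-x$. □

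The error is relative to the excess $\Theta_*$, so the theorem remains informative when $\beta\to0$.

**Corollary 1 (When the edge can be attained)** *Assume (2).*

*(i) Let $m$ be fixed and $y=L\log^2N/(mN)$. Then*
$$\min\mathbb E\rho-1=(1+o(1))\sqrt\beta\cdot\begin{cases}2,&y\le1,\\ \sqrt y+1/\sqrt y,&y>1.\end{cases}$$

*(ii) Let $\beta\to\beta_0\in(0,1]$ and $(\log N)/m\to\gamma<\infty$. Then $\min\mathbb E\rho\to(1+\sqrt{\beta_0})^2$ if and only if*
$$\gamma\le\beta_0^{-1/2}-\log\big(1+\beta_0^{-1/2}\big).$$

*Proof.* In (i), $t_*\sim(\log N)/m$, so $\theta_*/\sqrt\beta\sim\max\{1,\sqrt y\}$. In (ii), $\theta_*=\sqrt\beta$ exactly when $J(t_*)\le J(1+\beta^{-1/2})$, and $\Theta$ increases strictly beyond $\sqrt\beta$. □

**The cost of structure.** The normalized additive energy of the delays is
$$\mathcal E=L^{-3}\,\#\{(a,b,a',b')\in\Lambda^4:\ a+b\equiv a'+b'\pmod N\}\le1.$$
For consecutive delays $\mathcal E\ge2/3$.

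**Proposition 1 (Additive energy raises the floor)** *There is an absolute constant $c_0>0$ such that, for every $m$ and every design with $\mathcal E\ge\max\{4L/N,\,8/L\}$,*
$$\mathbb E\rho\ge1+c_0\min\Big\{\sqrt{\mathcal E\,(L/N)\log(\mathcal EL/8)},\ \mathcal E\Big\}.$$

*Proof.* Put $\psi(\nu)=(L/N)|\chi_0^*\chi_\nu|^2\le L/N$. Parseval's identity gives $\sum\psi=1$ and $\sum\psi^2=\mathcal EL/N$. By (5), the quadratic form of $W^\circ$ at the vector $\chi_h$, placed in the first channel, is $\sum_\nu\psi(\nu-h)|\xi_{\nu,1}|^2$.

For $\nu\in\Omega$ the variable $|\xi_{\nu,1}|^2$ is standard exponential. Given the side of its median on which it falls, its mean is $1\pm\log2$. By (4) and Jensen's inequality,
$$\mathbb E\rho-1\ge(\log2)\,\mathbb E\max_{h\in\mathbb Z_N}\langle v_h,\varepsilon\rangle,\qquad v_h(\nu)=\psi(\nu-h)+\psi(\nu+h),$$
where $\varepsilon$ is a vector of independent signs indexed by $\Omega$.

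We have $\|v_h\|^2\ge\mathcal EL/N-2(L/N)^2\ge\mathcal EL/(2N)$. The inner products are non-negative, and $\sum_{h'}\langle v_h,v_{h'}\rangle\le2$. For each $h$, at most $8N/(\mathcal EL)$ of them exceed $\mathcal EL/(4N)$. A greedy choice therefore gives $M\ge\mathcal EL/8$ vectors at mutual distances at least $d=\sqrt{\mathcal EL/(2N)}$, with entries at most $b=2L/N$.

For such a family, the Sudakov minoration for random signs [14, Section 5.3] bounds the expected maximum below by an absolute multiple of $\min\{d\sqrt{\log M},\,d^2/b\}$. □

**Corollary 2 (The usual window)** *Assume (2), with $m$ fixed and $L=o(N/\log N)$. For consecutive delays, $(\mathbb E\rho-1)/\Theta_*\to\infty$.*

*Proof.* The excess is at least a constant times $\sqrt{L\log N/N}$, whereas $\Theta_*=O(\sqrt{L/N}+L\log N/N)$. □

## 4 No design does better

The lower bound treats a high peak of the periodogram as a mode that has been added to the noise. We first describe how the spectrum responds to an added mode.

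In the next two lemmas, (2) holds, $\Lambda$ is deterministic and $K/N\to1$. The matrix $W$ is the noise scatter matrix with time read modulo $N$, so that $W^\circ$ is included. A *flat vector* is a vector $\alpha\otimes\chi$ with $\alpha\in\mathbb C^m$, $\|\alpha\|=1$, and $|\chi(a)|=L^{-1/2}$ for all $a\in\Lambda$.

### 4.1 Moments

**Lemma 1 (Moments along flat vectors)** *For fixed $n$ and deterministic flat vectors $u,u'$, we have $u^*(W-I)^nu'=O_{\mathbb P}(\beta^{n/2})$. If $\mathcal E/m\to0$, then*
$$u^*(W-I)^nu'=M_n(\beta)\,u^*u'+o_{\mathbb P}(\beta^{n/2}),$$
*where $M_n(\beta)$ is the $n$-th central moment of the Marchenko–Pastur law.*

*Proof.* Expand over rows $(j_0,a_0),\dots,(j_n,a_n)$ and columns $k_1,\dots,k_n$. The $i$-th factor is the centred product of $e_{j_{i-1}}(a_{i-1}+k_i)$ and $e_{j_i}(a_i+k_i)$. By Wick's formula, the mean is a sum over the pairings of these $2n$ samples with no pair inside a factor.

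A pairing links the factors into $c\le n/2$ cycles. It links the row positions $0,\dots,n$ into one path, from $0$ to $n$, and $q$ cycles. The sum over channels is therefore $\alpha^*\alpha'\,m^q$. The graph with these $c+q+1$ classes as vertices and the $n$ pairs as edges is connected. Hence $q\le n-c$, with equality exactly when it is a tree.

Given the delays, each cycle of factors admits at most $K$ choices of columns. It admits none unless
$$\sum_{i\in\text{cycle}}\pm(a_i-a_{i-1})\equiv0\pmod N,\tag{6}$$
with signs fixed by the pairing. This equation determines the last delay of the cycle from earlier ones. There are thus at most $L^{n+1-c}$ sequences of delays, and the pairing contributes at most
$$(L/K)^{n-c}m^q=(1+o(1))\,\beta^{n-c}\,m^{q+c-n}.\tag{7}$$

In a tree pairing some two consecutive samples are paired. They share a row or a column, so equality of their times forces the other index to agree. Removing them and continuing shows that the pairing imposes the same constraints as it would for a matrix with independent entries. The tree pairings therefore sum to $M_n(mL/K)\,u^*u'$.

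Suppose $\mathcal E/m\to0$. Along subsequences, either $m\to\infty$, or $m$ is bounded and $\beta,\mathcal E\to0$. In the first case (7) makes all other pairings negligible.

In the second case only $c=n/2$ matters, and each equation (6) reads $a_{i'}-a_{i'-1}\equiv\pm(a_i-a_{i-1})$ with $i<i'$. When $i'=i+1$ and the sign is negative, it says that $a_{i+1}=a_{i-1}$. Delete the two factors, sum over the free delay $a_i$, and repeat. If nothing remains, the pairing is a tree. Otherwise take the remaining equation with the least $i'$. All earlier delays are free, and they must satisfy
$$a_{i'-1}\pm(a_i-a_{i-1})\in\Lambda\pmod N.$$
If the three variables are distinct, a fraction $\mathcal E$ of the choices do so. If not, the condition is $2a_i-a_{i-1}\in\Lambda$, and the fraction is at most $\sqrt{2\mathcal E}$ by the Cauchy–Schwarz inequality. The pairing contributes $o(\beta^{n/2})$.

The variance is the analogous sum over pairings that connect two copies of the expansion. There are now two row paths, so connectedness gives $q\le2n-c-1$, with $c\le n$. Each term is $O(\beta^{2n-c}/m)$. When $m$ is bounded and $c=n$, deletions within the copies cannot remove a connecting cycle, so the same argument gains a factor $\sqrt{2\mathcal E}$. The variance is therefore $O(\beta^n)$, and it is $o(\beta^n)$ when $\mathcal E/m\to0$. □

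### 4.2 Added modes

**Lemma 2 (Response to added modes)** *Let $\theta\ge\sqrt\beta$, and assume $\mathcal E/m\to0$ or $\theta/\sqrt\beta\to\infty$. Let $W'$ be a random symmetric matrix such that $W-W'$ has bounded rank and norm $O_{\mathbb P}(\beta)$, and such that the law of $(W,W')$ is invariant under orthogonal transformations of the channels.*

*For fixed $n$, let $u_i=\alpha_i\otimes\chi^{(i)}$, $i\le n$, be flat. Assume that the $\chi^{(i)}$ are deterministic and asymptotically orthogonal, and that the family $(\alpha_i)$ is independent of $(W,W')$. Put $Y=W'+(\theta+\beta)\sum_iu_iu_i^*$. Then:*

*(a) $\ell_n(Y)\ge1+\Theta(\theta)-o_{\mathbb P}(\theta)$.*

*(b) If $\ell_1(W')\le1+\Theta(\theta)+o_{\mathbb P}(\theta)$, the same bound holds for $\ell_1(Y)$.*

*(c) If $\mathcal E/m\to0$, then $\ell_1(W)\ge(1+\sqrt\beta)^2-o_{\mathbb P}(\sqrt\beta)$.*

*Proof.* Pass to a subsequence on which $\sqrt\beta/\theta\to\kappa\le1$ and $\beta/\theta\to b$. Let $U=[u_1,\dots,u_n]$. By Lemma 1, the spectral measure of $(W-I)/\theta$ compressed by $U$ converges weakly in probability to a scalar measure times $I_n$. The limit is a centred, rescaled Marchenko–Pastur law on $[b-2\kappa,b+2\kappa]$, and it is the point mass at zero if $\kappa=0$. Taking $\theta=\sqrt\beta$ gives (c). The Stieltjes transform $g$ of the limit satisfies
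$$g=\frac1{z-\kappa^2g_1},\qquad g_1=\frac1{z-b-\kappa^2g_1}.$$

The limit is the same for $Z=(W'-I)/\theta$. Indeed, at a non-real point the two resolvents differ by a matrix of bounded rank and norm $O_{\mathbb P}(\sqrt\beta)$. This suffices when $m$ is bounded. When $m\to\infty$, invariance allows us to apply an independent Haar orthogonal matrix to the $\alpha_i$. The inner product of $u_i$ with each singular vector of the difference is then $O_{\mathbb P}(m^{-1/2})$.

By the resolvent identity, the compressed spectral measure of $(Y-I)/\theta$ converges to $I_n$ times the measure with transform $g/(1-(1+b)g)$. At
$$z_0=1+b+\kappa^2=\lim\Theta(\theta)/\theta$$
we have $g_1=1$ and $g=1/(1+b)$. Thus $z_0$ is an atom of this measure if $\kappa<1$, and the upper end of its continuous part if $\kappa=1$. Every neighbourhood of $z_0$ therefore contains at least $n$ eigenvalues with probability tending to one. This is (a).

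Under the hypothesis of (b), for real $z>z_0$ we have $U^*(z-Z)^{-1}U\to g(z)I_n$, and $(1+b)g(z)<1$. Hence $z-Z-(1+\beta/\theta)UU^*$ is positive definite with probability tending to one. □

### 4.3 The peak of the periodogram

**Proposition 2 (Lower bound)** *Under (2), every sequence of designs has $\mathbb E\rho\ge1+(1-o(1))\Theta_*$.*

*Proof.* We argue along subsequences. If $m$ is bounded, $\mathcal E$ is bounded away from zero and $\theta_*=O(\sqrt\beta)$, then Proposition 1 gives $(\mathbb E\rho-1)/\Theta_*\to\infty$. We may therefore assume that $\mathcal E/m\to0$ or $\theta_*/\sqrt\beta\to\infty$.

By (4) it suffices to treat $W^\circ$. A bound in probability is enough, because $\ell_1(W^\circ)$ is at least the normalized trace, whose $L^1$ distance from $1$ is $O((mN)^{-1/2})=o(\sqrt\beta)$.

Fix $\varepsilon\in(0,1)$ and put $\theta=(1-\varepsilon)\beta(t_*-1)$. If $\theta<\sqrt\beta$, then $\theta_*\le\sqrt\beta/(1-\varepsilon)$. Lemma 2(c) applies, and $\Theta(\sqrt\beta)\ge(1-\varepsilon)\Theta_*$.

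Otherwise $\theta=(1-\varepsilon)\theta_*\ge\sqrt\beta$. Put $t=1+\theta/\beta$. Convexity gives $J(t)\le(1-\varepsilon)J(t_*)$. Since $\|\xi_\nu\|^2$ has the Gamma law of shape $m$,
$$p_0:=\mathbb P(\|\xi_\nu\|^2\ge mt)\ge\frac{e^{-mt}(mt)^{m-1}}{(m-1)!}\ge\frac{e^{-mJ(t)}}{e\,t\sqrt m}\ge N^{-1+\varepsilon-o(1)}.$$

Modify the noise as follows. Choose $\nu_0$ uniformly in $\Omega$. Replace $\xi_{\nu_0}$ by an independent copy $\xi'$ conditioned on $\|\xi'\|^2\ge mt$, and replace $\xi_{-\nu_0}$ by its conjugate. The density of the modified law with respect to the original one is
$$\frac{\#\{\nu\in\Omega:\|\xi_\nu\|^2\ge mt\}}{p_0|\Omega|}.$$
It tends to $1$ in $L^2$, so the total variation distance between the two laws tends to zero.

Let $W'$ be the sum (5) without the terms $\pm\nu_0$. The modified scatter matrix dominates $W'+(\theta+\beta)uu^*$, where $u=(\xi'/\|\xi'\|)\otimes\chi_{\nu_0}$. Lemma 2(a), applied given $\nu_0$, bounds its largest eigenvalue below by $1+\Theta(\theta)-o_{\mathbb P}(\theta)$. Finally $\Theta(\theta)\ge(1-\varepsilon)\Theta_*$, and $\varepsilon$ is arbitrary. □

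## 5 Random delays attain the bound

Let $T$ be the noise scatter matrix with all the delays $0,\dots,D-1$ and $K=N-D+1$. We view it as a $D\times D$ array of $m\times m$ blocks $T_{ab}$. The random design selects a principal submatrix of $T$. Conditions (2) and (3) hold throughout this section.

### 5.1 The full span

**Lemma 3 (Largest eigenvalue of the full span)** *For fixed $s>1$ and large $N$,*
$$\mathbb P\big(\ell_1(T)>s\,t_*\,mD/K\big)\le N^{-(\sqrt s-1)/2}.$$

*Proof.* Choose $\eta>0$ with $(1+2\eta)(1-\eta)^{-3}\le\sqrt s$, and put $R=\lceil N/(\eta^2D)\rceil=o(\log N)$.

The trajectory matrix maps a unit vector to $(\varphi(a))_{a<D}$, where $\varphi(a)=\sum_\nu w_\nu\xi_\nu e^{2\pi i\nu a/N}$ and $\|w\|=1$. For a cyclic interval $I$ of $R$ frequencies, let $\varphi_I$ be the part of this sum over $I$, and let $\Xi_I=[\xi_\nu]_{\nu\in I}$. Comparing Fourier coefficients gives
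$$\frac1R\sum_I\|\varphi_I(a)\|^2=\sum_{b\in\mathbb Z_N}\Phi(b)\|\varphi(a-b)\|^2,\qquad \Phi(b)=\frac1{NR}\Big|\sum_{k=0}^{R-1}e^{2\pi ikb/N}\Big|^2.$$
The kernel $\Phi$ has mass $1$, of which at most $N/(R\eta D)\le\eta$ lies on $|b|>\eta D$. Sum over all $a$ within distance $\eta D$ of the span, and use $\|\varphi_I(a)\|\le\|\Xi_I\|\,\|w_I\|$. Since $\sum_I\|w_I\|^2=R$, we obtain
$$K\ell_1(T)\le\frac{1+2\eta}{1-\eta}\,D\max_I\|\Xi_I\|^2.$$

An $\eta$-net of the unit sphere of $\mathbb C^R$ has $N^{o(1)}$ points and determines $\|\Xi_I\|$ up to a factor $(1-\eta)^{-1}$. Let $v$ be a point of the net and $t>1$. If $I$ and $-I$ are disjoint, then $\Xi_Iv$ is standard complex Gaussian, and $\mathbb P(\|\Xi_Iv\|^2>mt)\le e^{-mJ(t)}$.

For the other $O(R)$ intervals, the coordinates of $\Xi_Iv$ are independent Gaussians with second absolute moment $1$. The square of the modulus of each is a convex combination of two $\chi^2_1$ variables, so Chernoff's bound gives $e^{-mJ(t)/2}$.

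Take $t=\sqrt s\,t_*$. Convexity gives $mJ(t)\ge\sqrt s\log N$, so the total probability is at most $N^{1-\sqrt s+o(1)}+N^{-\sqrt s/2+o(1)}$. □

**Lemma 4 (Entries of powers)** *For fixed $n$, each $\mathbb E(T^n)_{aa}$ is a multiple of $I_m$. With overwhelming probability,*
$$\max_{a,b}\big\|(T^n)_{ab}-\mathbf 1_{a=b}\,\mathbb E(T^n)_{aa}\big\|\le N^{-1/2+o(1)}.$$

*Proof.* The first statement follows from orthogonal invariance in the channels.

An entry of $(T^n)_{ab}$ is a sum over $m^{n-1}$ choices of channels. Each choice gives $K^{-n}$ times a sum of products of $2n$ samples, indexed by distinct tuples of times satisfying
$$t_1-t_2+\cdots+t_{2n-1}-t_{2n}=a-b.$$
A Wick pairing leaves $n$ free times. If $a\ne b$, the equation is either impossible or removes one of them, so the mean is $O(1/N)$.

A pairing that contributes to the variance leaves $2n$ free times, and at least one of them is shared by the two copies. It has coefficient $\pm1$ in the equation of the first copy. The variance is therefore $O(1/N)$, for all $a,b$.

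A Gaussian polynomial $Z$ of degree $d$ satisfies $\mathbb P(|Z|>y\|Z\|_2)\le\exp(-c_dy^{2/d})$ for $y\ge2$ [15, Theorem 6.7]. Take $y=(\log N)^d$ and a union bound. □

### 5.2 Selecting the delays

Let $P$ be the coordinate projection that keeps each delay, in all channels, independently with probability $p$. Put $A=(P-pI)/\sqrt p$, and write $\operatorname{spr}$ for the spectral radius.

**Lemma 5 (Spectral radius)** *Assume $pD\ge N^\delta$. Let $Q$ be deterministic, real and symmetric, with $m\times m$ blocks such that*
$$\|Q\|\le h,\qquad\|Q_{ab}\|\le hD^{-1/2},\qquad(Q^2)_{aa}\preceq I_m$$
*for all $a,b$, where $h=N^{o(1)}$. For fixed $\varepsilon>0$, $\operatorname{spr}(AQ)\le1+\varepsilon$ with overwhelming probability, uniformly in $Q$.*

The proof is in Appendix A. We apply the lemma to a polynomial that dominates a resolvent of $T$.

**Proposition 3 (Upper bound)** *For each $s>1$ there is $c(s)>0$, with $c(s)\to\infty$ as $s\to\infty$, such that the random design satisfies*
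$$\mathbb P(\rho>1+s\Theta_*)\le N^{-c(s)}$$
*for large $N$. Consequently $\mathbb E(\rho-1-\Theta_*)_+=o(\Theta_*)$.*

*Proof.* Take $p=(L+L^{2/3})/D$. With overwhelming probability $P$ keeps at least $L$ delays, and a uniform $L$-subset of them is the random design. It therefore suffices to bound $\ell_1(PTP)$. Put
$$\zeta=s\theta_*+\beta,\qquad r=\beta/\zeta\le\tfrac12,\qquad V=(p/\zeta)(T-I).$$
Since $\theta_*\ge\beta$, we have $\zeta\ge\frac{s+1}2(\theta_*+\beta)\ge\frac{s+1}2\beta t_*$. Apply Lemma 3 with $(s+2)/3$ in place of $s$. Outside its exceptional event, $\|T\|\le N^{o(1)}$ and $V\preceq(1-\eta)I$ for a constant $\eta=\eta(s)>0$. All further events in the proof have overwhelming probability.

*Step 1: moments.* We identify the scalar blocks $\mathbb E(V^k)_{aa}$ with numbers. We have $\mathbb EV_{aa}=0$, and for fixed $k\ge2$,
$$0\le\mathbb E(V^k)_{aa}\le\frac{p\beta}{\zeta^2}\big(r^{k-2}+o(1)\big).\tag{8}$$
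To see this, use the count (7) with $D$ delays and a fixed initial row. A pairing contributes at most
$$(1+o(1))\,(p\beta/\zeta^2)^c\,r^{k-2c}\,m^{q+c-k}.$$
Terms with $c\ge2$ are negligible, since $p\beta/\zeta^2\le p\to0$. For $c=1$ there is exactly one tree pairing, which gives the main term. For $k\ge3$ the other pairings carry a factor $r/m\le\sqrt{L/N}$. For $k=2$ the other pairing forces $a_1=a$, which costs a factor $1/D$.

*Step 2: a polynomial majorant.* For an integer $d\ge1$ let
$$F(v)=1+v+\cdots+v^{2d-1}+v^{2d}/\eta.$$
Then $F(v)\ge1/(1-v)$ for all $v\le1-\eta$. Put $f_a=\mathbb EF(V)_{aa}\ge1$ and $f=\max_af_a$. The coefficients of $F$ are non-negative and $r\le1/2$. For a large fixed $d$ and large $N$, (8) therefore gives
$$f-1\le\sqrt s\,\frac{p\beta}{\zeta^2(1-r)}\le\frac{p\beta}{\zeta\theta_*},\qquad \mathbb E\big((F(V)-I)^2\big)_{aa}\le\sqrt s\,\frac{p\beta}{\zeta^2(1-r)^2}\le\frac p{s^{3/2}}.\tag{9}$$
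Here we used $\zeta(1-r)=s\theta_*$ and $\theta_*^2\ge\beta$.

Define $Q=p^{-1/2}\big(F(V)-\operatorname{diag}(f_aI_m)\big)$. Both $p/\zeta$ and $p/\zeta^2$ are at most $p/\beta\le2N/D$. Hence $p^{-1/2}(F(V)-f_aI)$ is a polynomial in $T$ of fixed degree, with coefficients at most $N^{o(1)}$. Apply Lemma 4 to this polynomial and to its square. Together with (9), this gives
$$\|Q\|\le N^{o(1)},\qquad\|Q_{ab}\|\le N^{-1/2+o(1)},\qquad(Q^2)_{aa}\preceq s^{-1}I_m.$$
Lemma 5, applied to $\sqrt s\,Q$ given the noise, yields $\operatorname{spr}(AQ)<1$.

*Step 3: from the spectral radius to the floor.* For $0\le\tau\le1$ put $G_\tau=fI+\tau\sqrt p\,Q$. Then $G_1\succeq F(V)\succeq(I-V)^{-1}$, and every $G_\tau$ is positive definite.

Suppose that $(1-p)/f$ is an eigenvalue of $PG_\tau^{-1}P$, with eigenvector $y$ in the range of $P$. Then $v=G_\tau^{-1}y$ satisfies
$$\tau\sqrt p\,Qv=f\Big(\frac P{1-p}-I\Big)v.$$
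The matrix in parentheses has inverse $P/p-I=A/\sqrt p$. Thus $\tau AQv=fv$, which is impossible because $f\ge1$.

On the range of $P$, the least eigenvalue of $PG_\tau^{-1}P$ equals $1/f$ at $\tau=0$. By continuity it stays above $(1-p)/f$. Since $I-V\succeq G_1^{-1}$, the compression of $V$ is at most $1-(1-p)/f\le p+f-1$. By (9),
$$\rho-1\le\frac\zeta p\,(p+f-1)\le s\theta_*+\beta+\frac\beta{\theta_*}\le s\Theta_*.$$

For the expectation, use this tail bound at $s$ close to $1$ and at an $s_0$ with $c(s_0)\ge4$. We have $\mathbb E\rho^2\le\mathbb E(\operatorname{Tr}W)^2\le3N^2$. The event $\rho>1+s_0\Theta_*$ therefore contributes $O(1/N)=o(\Theta_*)$. □

## 6 Counting the modes

Consider a recording
$$x(t)=\sum_{k=1}^{\mu}\mathbf a_k\sin(\omega_kt+\phi_k)+e(t),$$
with $\mu$ fixed and deterministic loadings $\mathbf a_k\in\mathbb R^m$. Let $\Delta\omega$ be the least circular distance between the $2\mu$ points $\pm\omega_k$. As in [1], the signal eigenvalue of a resolved mode is $\lambda_k=L\|\mathbf a_k\|^2/4$. The loadings, frequencies and phases may depend on $N$.

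**Theorem 2 (Sharp threshold for the count)** *Assume (2) and (3), use the random design, and let $D\Delta\omega\to\infty$. Fix $\varepsilon>0$. Suppose that $\mu_+$ modes have $\lambda_k\ge(1+2\varepsilon)\theta_*$ and that the others have $\lambda_k\le\theta_*$. With probability tending to one, exactly $2\mu_+$ eigenvalues of $W(X)$ exceed*
$$1+\Theta\big((1+\varepsilon)\theta_*\big).$$
*Moreover, $\ell_{2\mu_++1}(W(X))\le1+\Theta_*+o_{\mathbb P}(\Theta_*)$, so the other modes do not separate from the floor.*

*Proof.* Let $z_1,\dots,z_{2\mu}$ be the poles $e^{\pm i\omega_k}$. Write $\lambda_{(i)}$ for the signal eigenvalue belonging to $z_i$, and put $\chi^{(i)}(a)=L^{-1/2}z_i^a$.

The inner product of two different $\chi^{(i)}$ has mean $O(1/(D\Delta\omega))$ and variance $O(1/L)$. Counting additive quadruples gives $\mathbb E\mathcal E=O(1/L+L/D)$. With Proposition 3, we may therefore condition on delay sets for which $\mathcal E\to0$, the $\chi^{(i)}$ are asymptotically orthogonal, and $\rho\le1+\Theta_*+o_{\mathbb P}(\theta_*)$.

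Project each noise channel on the span of the sequences $(z_i^t)_{t\le N}$. Call the projection $E''$ and the remainder $E'$. Then
$$x(t)=e'(t)+\sum_ic_iz_i^t,$$
and the family $(c_i)$ is independent of $E'$. The noise part of $c_i$ has independent Gaussian coordinates of variance $(1+o(1))/N$. Since $L=o(N)$,
$$L\|c_i\|^2=\lambda_{(i)}+\beta+o_{\mathbb P}\big(\lambda_{(i)}+\sqrt\beta\big).\tag{10}$$

Let $\Pi$ be the projection on the span of the vectors $(z_i^k)_{k\le K}$. By (1),
$$W(X)=W'+\mathcal H(X)\Pi\mathcal H(X)^\top/K,\qquad W'=\mathcal H(E')(I-\Pi)\mathcal H(E')^\top/K.$$
Replacing $E'$ by $E$ does not change $W'$, so $W'\preceq W(E)$. Let $W$ be the scatter matrix of $E'$ plus an independent copy of $E''$. Then $W-W'$ is positive semidefinite, has rank at most $2\mu$, and has mean trace $O(\beta)$. Lemma 2 therefore applies with $u_i=(c_i/\|c_i\|)\otimes\chi^{(i)}$.

Each channel of $E'$ is orthogonal to $(z_i^t)$ over the whole record, and each row of $\mathcal H(E')$ omits fewer than $D$ samples. Hence
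$$\|\mathcal H(E')\Pi\|^2/K=O_{\mathbb P}(\beta D/N)=o_{\mathbb P}(\beta).$$
The vectors $K^{-1/2}(z_i^k)_{k\le K}$ are asymptotically orthonormal. It follows from (1) that $W(X)$ lies, in the semidefinite order, between the two matrices
$$W'+(1\pm o(1))\sum_iL\|c_i\|^2u_iu_i^*\pm o_{\mathbb P}(\beta)I.\tag{11}$$

For the lower bound, keep only the $2\mu_+$ strong terms in (11). By (10), their weights can be lowered to $(1+\frac32\varepsilon)\theta_*+\beta$. If $\mu_+\ge1$, Lemma 2(a) gives
$$\ell_{2\mu_+}(W(X))\ge1+\Theta\big((1+\tfrac32\varepsilon)\theta_*\big)-o_{\mathbb P}(\theta_*).$$

For the upper bound, delete the strong modes from the recording. This changes $\mathcal H(X)$ by a matrix of rank at most $2\mu_+$, so $\ell_{2\mu_++1}(W(X))$ is at most the largest eigenvalue for the reduced recording. For that recording, all weights in (11) are at most $\theta_*+\beta+o_{\mathbb P}(\theta_*)$. Lemma 2(b) gives the last assertion of the theorem.

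Finally, $\Theta(s\theta)-\Theta(\theta)\ge\theta(s-1)^2/s$ for $s>1$ and $\theta\ge\sqrt\beta$. The stated threshold is therefore separated from both bounds by a constant multiple of $\theta_*$. □

**Size of the threshold.** The distribution-free condition of [1] asks for a signal eigenvalue above $4\rho$. For white Gaussian noise and random delays the critical value is $\theta_*$, which equals $\sqrt\beta$ below the transition. Above the transition the condition $\lambda_k>\theta_*$ becomes $N\|\mathbf a_k\|^2/4>m(t_*-1)$. It no longer involves $L$, so further delays bring no first-order gain in sensitivity. For fixed $m$ this point is reached at $L=mN/\log^2N$, where the critical loading energy is $(4+o(1))\log N/N$.

## 7 Discussion

A trajectory matrix can exceed the Marchenko–Pastur edge for two reasons. One is additive structure in the delays, which random selection removes. The other is the highest peak of the periodogram. That peak is a sinusoid present in the realized noise, and every design responds to it as it would to a mode. Theorem 1 shows that, to first order, there is no third obstacle.

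The results are asymptotic. They assume white Gaussian noise of known variance, independent between channels, and the same delays in every channel. The gain over the usual window is guaranteed to grow only like a power of a logarithm, and we have not measured it at practical record lengths. We have not determined whether consecutive delays are strictly suboptimal when $m$ is of order $\log N$.

The random design uses a span much longer than $L$. This suits persistent modes, and Theorem 2 does not cover damped ones. An explicit optimal delay set, and the fluctuations of the floor at the transition, are left open.

## A Proof of Lemma 5

We may assume $h\ge m$. Put $n=\lceil\log^2N\rceil$ and $Y=Q(AQ)^{n-1}$, a symmetric matrix. We prove that
$$\mathbb E\operatorname{Tr}Y^2\le D^2\tag{12}$$
for large $N$. Since $\operatorname{spr}(AQ)^n\le\|AY\|\le\sqrt D\,\|Y\|_F$, Markov's inequality then bounds the failure probability by $D^3(1+\varepsilon)^{-2n}$.

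**Expansion.** The trace is a cyclic product of $2n$ factors $Q$. Of the $2n$ positions between them, all but two carry a factor $A$. Call those two the *roots*. Expand the expectation in the cumulants $\kappa_k$ of a diagonal entry of $A$. They satisfy
$$\kappa_1=0,\qquad0\le\kappa_2\le1,\qquad|\kappa_k|\le k^kp^{1-k/2}.$$
We obtain a sum over partitions of the non-root positions into blocks of size at least two. Positions in one block share a delay. Different blocks are summed independently, with no condition that their delays differ.

A partition defines a connected multigraph. Its vertices are the blocks and the roots, and its edges are the factors $Q$. The trace is a closed walk that uses each edge once. A block of size $k$ has degree $2k$, and a root has degree $2$.

Call a vertex *regular* if it has degree $4$ and its edges form two double edges to two distinct other vertices. Let $\Delta\ge4$ be the total degree of the irregular vertices. The regular vertices form at most $\Delta/4$ paths, called *chains*, attached at both ends to irregular vertices.

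At a regular vertex the walk either passes through twice or turns back on both sides. A chain has at most one turning vertex, since the edges between two successive ones would form a separate closed walk.

**Number of partitions.** The partition is determined by the following data:

- the grouping of the $\Delta$ irregular half-edges into vertices, and their pairing by the walk;
- their connections by edges and chains;
- for each chain, its length and either its turning vertex or the matching of its two strands;
- the starting half-edge of the walk.

Since $\Delta\le4n$, there are at most $n^{C\Delta}$ partitions with a given $\Delta$. Here and below $C$ denotes an absolute constant.

**Summing a chain.** Let $\mathcal T$ be the matrix with blocks $Q_{ab}\otimes Q_{ab}$. The Cauchy–Schwarz inequality and $(Q^2)_{aa}\preceq I$ give
$$|\langle x,\mathcal Ty\rangle|^2\le\sum_{a,b}\|(Q_{ab}^\top\otimes I)x_a\|^2\ \sum_{a,b}\|(I\otimes Q_{ab})y_b\|^2\le\|x\|^2\|y\|^2.$$
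Thus $\|\mathcal T\|\le1$. Each block row and block column of $\mathcal T$ has norm at most $h^2D^{-1/2}$.

Keep the irregular vertices and the first and last vertex of each chain. Fix the channel index at every passage through a kept vertex, in at most $m^{C\Delta}$ ways. Summing over the interior of a chain, when there is one, gives an entry of a product of at least two copies of $\mathcal T$. A turning vertex inserts one contraction of channel indices, which has norm $m$. The result is at most $mh^4/D$.

Now bound each remaining edge by $hD^{-1/2}$. Up to a factor $h^{C\Delta}$, every half-edge at a kept vertex contributes $D^{-1/4}$. After summation over its delay, a kept block of size $k$ contributes at most
$$|\kappa_k|\,D^{1-k/2}\le k^k(pD)^{1-k/2},$$
and a root contributes $D^{1/2}$. Let $\Delta_0$ be the total degree of the vertices whose degree is not $4$. Since $k/2-1\ge k/6$ for $k\ge3$, the partition contributes at most
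$$D\,(hn)^{C\Delta}(pD)^{-(\Delta_0-4)/12}.\tag{13}$$

**The gain from simple edges.** An edge is *simple* if it is not a loop and has no parallel edge. Let $\sigma$ be the number of vertices of degree $4$ that have a simple edge. At least $(\sigma-\Delta_0)/2$ simple edges join two vertices of degree $4$. Among them we can choose greedily at least $(\sigma-\Delta_0)/64$ that are disjoint and have no edge between any two of them, because each choice excludes at most $32$ candidates.

The endpoints of the chosen edges are irregular, so all their neighbours are kept. Fix the delays of all other kept vertices. The remaining sum factorizes over the chosen edges. Each factor has the form $\sum_{a,b}g(a)B_{ab}g'(b)$, where $B$ is a $D\times D$ submatrix of $Q$. It is at most $hD\|g\|_\infty\|g'\|_\infty$, whereas (13) used $hD^{3/2}\|g\|_\infty\|g'\|_\infty$. The bound (13) therefore improves by the factor
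$$D^{-(\sigma-\Delta_0)_+/128}.\tag{14}$$

**Conclusion.** An irregular vertex counted neither in $\Delta_0$ nor in $\sigma$ has a quadruple edge, or a loop and a double edge. It is attached, directly or through a chain, to a single irregular vertex. That vertex is counted in $\Delta_0$ or in $\sigma$, since otherwise the component would contain no root. Each such attachment uses at least two of its half-edges. Hence $\Delta\le3(\Delta_0+4\sigma)$.

Combining this with (13), (14) and the number of partitions gives, for an absolute constant $c_1>0$,
$$\mathbb E\operatorname{Tr}Y^2\le D^2\sum_{\Delta\ge4}\big((hn)^C(pD)^{-c_1}\big)^\Delta.$$
Since $hn=N^{o(1)}$ and $pD\ge N^\delta$, the sum tends to zero. This proves (12). □
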